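# The Exact Anytime Curve of Massively Parallel Kinodynamic Planning in the Short-Step Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel kinodynamic planners run under deadlines, but their guarantees concern infinite runs or give one-sided bounds. We determine the cost that Kino-PAX⁺ attains after a given number of iterations, in the limit where the maximum propagation time $h$ tends to zero and regions in $\mathbb R^n$ have diameter $h^\gamma$, with $1<\gamma<1+1/n$. We assume Lipschitz dynamics that rarely stall, a fixed branching factor $\lambda$, and no cap on tree size. The cost after $b/h$ iterations then converges in probability to the value of an explicit optimal control problem with a relative-entropy budget, wherever that value is continuous in the budget and the constraint margins. With node deactivation switched off, this curve is optimal, instance by instance, among all tree planners that store $e^{o(1/h)}$ nodes and draw at most $\lambda$ samples per node per iteration from the same distribution. If controls are uniform on a convex body and the optimal cost is Lipschitz in the margin, the curve approaches the optimum at rate $O(\log^2(\lambda b)/(\lambda b))$ in every state and control dimension. This rate is tight for control-affine systems with $m\ge3$ inputs and a cost strongly convex in the control. For these systems, durations bounded below by a fraction of $h$ force a gap of $\Omega((\lambda b)^{-2/m})$.

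## I. Introduction

A robot that plans online must act on the best trajectory it has when time runs out. The quantity that matters is therefore the planner's *anytime curve*: solution cost as a function of the number of iterations. On a GPU, one also wants to know how the curve changes with the number of threads, and whether a better selection or pruning rule would improve it.

Perrault, Ho, and Lahijanian introduced Kino-PAX⁺ [1], which keeps the cheapest node in each region of a grid and expands these nodes simultaneously with random controls and durations. Their experiments allow about four to ten threads per region and show rapid cost improvement. Their analysis, like most analyses of sampling-based motion planners (SBMPs), waits for one favorable sample after another along a reference trajectory. Such arguments cannot identify the anytime curve, because they ignore the exponentially many other sample sequences that serve equally well.

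In this paper, we count all of those sequences. We take solutions to consist of many short segments and regions to be smaller than a segment. In this limit the planner obeys a simple law. It can produce a branch whose samples look as if they came from any distribution $\nu$ of its choosing, and it pays an explicit number $W(D(\nu))$ of iterations per segment. Here $D(\nu)$ is the relative entropy of $\nu$ with respect to the actual sampling distribution. Up to a bounded additive term, the price is $e^{D(\nu)-1}/\lambda$. The planner spends its iterations optimally at these prices.

Our contributions, all in this limit and under Assumption 1 below, are: (i) upper and lower bounds on the anytime curve of Kino-PAX⁺ that coincide for almost every budget and margin (Theorem 2), (ii) a lower bound for all subexponential-size planners with the same branching factor and sampler, which Kino-PAX⁺ attains when deactivation is off (Theorem 1), and (iii) a convergence rate with a dimension-independent exponent, under further regularity assumptions (Theorem 3).

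The results count iterations. Each iteration may still use a number of threads proportional to the number of regions.

### A. Related Work

*Kinodynamic planning and optimality.* SST [2] introduced the covering-ball analysis used in [1]. Moncton and Frew [3] observed that pruning can crowd out the trajectories which that analysis follows, and revised the argument. One-sided convergence bounds are known for planning in state–cost space [4] and for RRT [5], and label correcting search converges as its resolution increases [6]. Anand and Devroye [7] analyze the covering time of geometric RRT without obstacles. We know of no earlier matching bounds on the anytime cost of a kinodynamic SBMP on individual instances. Our proofs use neither Chow's condition nor dynamic clearance.

*Parallel planning.* Kino-PAX [8] solves the feasibility problem on a GPU. Deshpande and How [9] give finite-sample guarantees for a parallel deterministic search on differentially flat systems. The authors of [1] remark that running independent trees does not accelerate convergence. Corollary 1 proves a precise form of this remark.

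*Branching processes and random codes.* Balancing the number of branches against a large-deviation probability goes back to Kingman [10] and Biggins [11]. A similar balance underlies random trellis codes [12]. The closest limit theorem we know is that of Maillard, Raoul, and Tourniaire [13], in which the front of a lattice population with on-site competition follows an ODE in a slowly varying habitat. Restarting a first-moment bound at every particle is a device from branching with selection [14], and cloning promising particles is the idea of [15]. A planner adds obstacles, possibly underactuated dynamics, competition by accumulated cost, and deactivation that depends on ancestry.

## II. Problem Formulation

Consider the system and cost
$$\dot x=f(x,u),\qquad \mathrm{cost}=\int \ell(x,u)\,dt,$$
with $x\in\mathbb R^n$ and $u$ in a compact set $U\subset\mathbb R^m$. Let $X_{\rm goal}\subseteq X_{\rm valid}$ be nonempty Borel subsets of a compact set $X$. A solution starts at $x_{\rm init}\in X_{\rm valid}$, stays in $X_{\rm valid}$, and ends in $X_{\rm goal}$. The start has positive distance from the goal.

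A *sample* is a pair $(u,\tau)\in A=U\times(0,1]$ with law $\mu=\mu_U\otimes\mathrm{Unif}(0,1]$. It generates a *segment* by applying $u$ for time $\tau h$.

**Assumption 1.** The map $F=(f,\ell)$ is bounded by $L\ge1$ and is $L$-Lipschitz on $\mathbb R^n\times U$, and $\ell\ge\ell_0>0$. Moreover, the dynamics rarely stall: for some $C,\kappa>0$,
$$\mu_U\{u:\|f(x,u)\|\le s\}\le Cs^\kappa\qquad\text{for all }x\in X,\ s>0.$$

The last condition holds, for example, if $\mu_U$ has a bounded density and $f$ is affine in $u$ with a continuous input matrix that is nowhere zero.

For a set $S$ and a *margin* $r\in\mathbb R$, let $S^r$ be the set of points whose signed distance to $S$ is at most $r$. A path is *$r$-feasible* if it stays in $X_{\rm valid}^r$ and ends in $X_{\rm goal}^r$. Negative $r$ means clearance.

**Problem 1 (Anytime curve).** Let $Y_k$ be the least cost of a solution found in the first $k$ iterations, with $Y_k=\infty$ if there is none. For $b>0$, determine the limit of $Y_{\lfloor b/h\rfloor}$ as $h\to0$.

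## III. The Kino-PAX⁺ Algorithm

### A. Core Algorithm

We analyze Algorithms 1–4 of [1], in which $\lambda$ is a fixed positive integer. The implementation in the appendix of [1] also adapts $\lambda$ and caps the tree size. We do not model those two features.

The state space is divided into cubic *regions* of diagonal $\delta=h^\gamma$, where $\gamma>1$. The cheapest node of a region is *live*, and its other nodes are *dominated*. The root is created in iteration 0 with cost 0 and stays live.

In each iteration, every live node that is not inactive is *propagated*: it draws $\lambda$ independent samples. In each region, the cheapest endpoint of a valid segment becomes a new node, provided it is cheaper than the current live node, if any. It then *displaces* that node. Ties have probability zero, because cost is strictly increasing in $\tau$.

A node with a dominated ancestor is made inactive once, for $I=I_{\max}+1$ iterations, where $I_{\max}$ is the threshold in [1]. We write $I=0$ when this rule is off. A node created in iteration $k$ has *age* $j$ in iteration $k+j$. The order of the subroutines gives three properties.

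- **(P1)** Every node is propagated at age 1.
- **(P2)** While live, a node misses at most $I$ iterations.
- **(P3)** If a node has a dominated ancestor when it is created, it misses ages $2,\dots,I+1$.

Put $a_1=1$ and $a_j=I+j$ for $j\ge2$. A node that survives through age $a_j-1$ has been propagated at least $j$ times by age $a_j$. In case (P3), its $j$-th propagation cannot come earlier than age $a_j$.

### B. Competing Planners

**Definition 1 ($\lambda$-planner).** A *$\lambda$-planner* grows a tree from $x_{\rm init}$. In each iteration, it selects any set of existing nodes, draws at most $\lambda$ fresh samples from $\mu$ for each, and adds any subset of the valid segments. Its choices may use the whole problem description and all samples drawn so far. For each $b$, the number of nodes it creates in $b/h$ iterations has a deterministic bound $e^{o(1/h)}$.

This allows arbitrary heuristics, including the exact cost-to-go. Kino-PAX⁺ is a $\lambda$-planner, since it creates $O(\delta^{-n})$ nodes per iteration.

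## IV. Analysis

We first define the limiting control problem. We then show that no planner does better, and finally that Kino-PAX⁺ does as well. Throughout this section, $h\to0$ with all other parameters fixed.

### A. The Limiting Control Problem

Let $\mathrm{Ent}$ denote Shannon entropy. For $w\ge1$, define
$$H(w)=\sup\Big\{\mathrm{Ent}(\pi):\ \pi\text{ a distribution on }\{1,2,\dots\},\ \sum_j\pi_ja_j\le w\Big\}.$$
For $I=0$ the maximizer is geometric, and $H$ equals
$$H_0(w)=w\log w-(w-1)\log(w-1).$$
In general $H$ is concave and nondecreasing, $H\le H_0$, and $H(w+I)\ge H_0(w)$. Hence $H$ is an increasing homeomorphism from $[1,\infty)$ to $[0,\infty)$. Define the price of a segment by
$$W(K)=H^{-1}\big(\max\{K-\log\lambda,\,0\}\big).$$
Since $1+\log(w-1)\le H_0(w)\le1+\log w$,
$$\max\{1,\ e^{K-1}/\lambda\}\ \le\ W(K)\ \le\ I+1+e^{K-1}/\lambda.\tag{1}$$

For a distribution $\nu\ll\mu$ on $A$, put
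$$D(\nu)=\int\log\frac{d\nu}{d\mu}\,d\nu,\qquad F_\nu(x)=\int\tau F(x,u)\,d\nu .$$

**Definition 2 (Plan).** A *plan* is a finite sequence of pairs $(s_i,\nu_i)$ with $s_i>0$ and $D(\nu_i)<\infty$. Its *path* in state–cost space starts at $(x_{\rm init},0)$ and follows each field $F_{\nu_i}$ in turn for time $s_i$. Its *cost* is the final cost coordinate, and its *budget* is $\sum_i s_iW(D(\nu_i))$.

**Definition 3 (Limit curve).** Let $J(b,r)$ be the infimum of the costs of $r$-feasible plans with budget at most $b$. Put
$$J_-(b)=\lim_{r\downarrow0}J(b+r,r),\qquad J_+(b)=\lim_{r\downarrow0}J(b-r,-r).$$
We call $b$ *regular* if these agree, and then write $J(b)$ for their common value. A superscript $0$ indicates $I=0$.

**Remark 1.** Regularity is generic. Replace the valid and goal sets by their versions with margin $r_0$. Signed distance is 1-Lipschitz, so $b$ is regular for the new problem whenever the monotone function $t\mapsto J(b+t,r_0+t)$ is continuous at $0$. Each line $b-r_0=\text{const}$ therefore contains only countably many exceptions.

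To compare branches of the tree with plans, fix $\eta\in(0,1)$. Partition $A$, up to a null set, into a finite family $\mathcal P$ of *classes* of positive measure and diameter at most $\eta$. For a probability vector $p$ on $\mathcal P$, let
$$\mu_p=\sum_Pp_P\,\mu(\cdot\mid P),\qquad D(p)=D(\mu_p)=\sum_Pp_P\log\frac{p_P}{\mu(P)}.$$
A *chain* consists of an origin in state–cost space followed by segments, not necessarily valid. Each segment starts within $3\eta h$ of the preceding endpoint, or of the origin if it is the first. An empty chain ends at its origin.

**Lemma 1.** Let $h\le\sigma\le1$. Take a chain of at most $b/h$ segments whose origin is within $4L\sigma$ of $(x_{\rm init},0)$. Cut it into blocks, where block $i$ has $q_i\le2\sigma/h$ segments with class frequencies $p_i$. Then segment $j$ lies within $C(\sigma+\eta)$ of the position at time $jh$ of the plan $(q_ih,\mu_{p_i})_i$. The constant $C$ depends only on $L$ and $b$.

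*Proof.* Let $x$ and $y$ be the states of the chain and the plan at the start of block $i$. Both move by $O(\sigma)$ during the block, and $\tau F(x,u)$ varies by $O(\eta)$ within a class. Their state–cost increments are therefore $q_ihF_{\mu_{p_i}}(x)$ and $q_ihF_{\mu_{p_i}}(y)$, each up to $O(q_ih(\sigma+\eta))$. The field is $L$-Lipschitz and $\sum_i q_ih\le b$, so the discrete Grönwall inequality gives the claim. ∎

### B. Lower Bound

Label a child by $(j,i)$ if it comes from the $i$-th sample of its parent's $j$-th propagation. Every potential node is then a word of labels, and we may assign an independent sample to each word in advance. When a node is created, the samples of its proper descendants have not been examined. They are thus independent of the past.

We first show that (P3) applies to all deep nodes.

**Lemma 2.** Let $\gamma<1+1/n$, fix $\sigma>0$, and put $q=\lceil\sigma/h\rceil$. For small $h$, the following holds with probability at least $1-e^{-q}$. Every node of depth at least $2q$ that Kino-PAX⁺ creates by iteration $b/h$ has a dominated ancestor when it is created.

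*Proof.* Domination is permanent, so it suffices to consider a branch $v_0,\dots,v_{2q}$ from the root that is entirely live when $v_{2q}$ is created. For $i<q$, at least $q$ iterations have passed since $v_{i+1}$ was created. By (P2), $v_i$ has been propagated at least $q-I$ more times, and none of these propagations displaced $v_{i+1}$.

Fix the first $q$ labels. Their propagation indices sum to at most $b/h$, so there are at most $\lambda^q\binom{\lfloor b/h\rfloor}{q}\le(e\lambda b/\sigma)^q$ choices.

Condition on the samples drawn by $v_0,\dots,v_{i-1}$, which determine $v_i$. Consider the sample producing $v_{i+1}$, together with the first sample of each of the next $q-I$ propagations of $v_i$. These samples are i.i.d., and their segments can end in only $Q=O((h/\delta)^n)$ regions. At most $Q$ of them are the cheapest valid one in their region. By symmetry, the sample of $v_{i+1}$ has this property with probability at most $Q/(q-I+1)$.

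This ratio is $O(h^{1-n(\gamma-1)})=o(1)$. Multiplying over $i<q$ and summing over the labels proves the lemma. ∎

**Theorem 1.** Suppose Assumption 1 holds, and let $b>0$. For every $\lambda$-planner and every $c<J^0_-(b)$,
$$\mathbb P(Y_{\lfloor b/h\rfloor}\le c)\le e^{-\Omega(1/h)}.$$
This remains true for any sampling law $\mu$ on $A$, with $J^0_-$ defined from that law. For Kino-PAX⁺ as in Section III, with $I>0$ and $\gamma<1+1/n$, the bound holds for every $c<J_-(b)$.

*Proof.* We prove both claims together, taking $I=0$ and $a_j=j$ for the first. Choose $r>0$ with $c+r<J(b+r,r)$. Fix $\sigma,\eta$ small in terms of $r,b,L$, and let $q=\lceil\sigma/h\rceil$. The values $D(p)$ are bounded, so by uniform continuity there is $\varepsilon>0$ with
$$W(D(p))\le W(D(p)-\varepsilon)+\eta\qquad\text{for all }p.$$

Consider a word of $q$ labels below a node, with propagation indices $j_1,\dots,j_q$. Its *delay* is $t=\sum_l a_{j_l}$. Call the word *bad* if $t\le b/h$ and its class frequencies $p$ satisfy
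$$D(p)>\log\lambda+H(t/q)+\varepsilon .$$

At most $e^{qH(t/q)}$ index sequences have delay $t$. Indeed, choose one uniformly at random. Its entropy is at most $q$ times the entropy of the average of its marginals, and $a_j$ has mean $t/q$ under that average.

By the method of types [16, Ch. 11], $q$ independent samples have frequencies $p$ with probability at most $e^{-qD(p)}$, and there are at most $(q+1)^{|\mathcal P|}$ possible vectors $p$. There are also $\lambda^q$ choices of sample indices. Given the past, a newly created node therefore has a bad word below it with probability at most
$$(b/h)(q+1)^{|\mathcal P|}e^{-\varepsilon q}.$$
Only $e^{o(1/h)}$ nodes are created. Hence, with probability $1-e^{-\Omega(1/h)}$, no node has a bad word below it.

We may also assume that the $j$-th propagation of every node of depth at least $2q$ occurs at age at least $a_j$. This is automatic for $I=0$, and otherwise follows from Lemma 2 and (P3).

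Suppose that a solution of cost at most $c$ is found by iteration $b/h$. It has at most $b/h$ segments. For small $\sigma$ it has at least $3q$, because the goal is at positive distance. Discard the first $2q$ segments, cut the rest into blocks of $q$, and discard the remainder.

The delays $t_i$ of the blocks sum to at most $b/h$. No block is bad, so $W(D(p_i)-\varepsilon)\le t_i/q$. The plan $(qh,\mu_{p_i})_i$ thus has budget at most $b+\eta b\le b+r$. The discarded segments move the state and cost by $O(\sigma)$. By Lemma 1, the plan is $r$-feasible and costs at most $c+r$. This contradicts the choice of $r$. ∎

### C. Upper Bound

To realize a plan, we maintain a population of about $N=\lceil\log^2(1/h)\rceil$ suitable nodes along its path. The main obstacle is displacement. A replacement node starts a new period of inactivity, so repeated displacements could slow a region by a factor of $I+1$. We show that whenever displacement is likely, many almost equally good nodes appear nearby.

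Call a probability *negligible* if it is $O(h^a)$ for every $a$. For adapted indicators $\xi_i$ with conditional means $\bar\xi_i$, the process
$$\exp\Big(\theta\sum\xi_i-(e^\theta-1)\sum\bar\xi_i\Big)$$
is a supermartingale for each real $\theta$. For fixed $\varepsilon>0$ and $M=\Omega(N)$, Markov's inequality shows that the following events have negligible probability:
$$\Big\{\sum\xi_i<M,\ \sum\bar\xi_i\ge(1+\varepsilon)M\Big\},\qquad\Big\{\sum\xi_i\ge M,\ \sum\bar\xi_i\le M/4\Big\}.\tag{2}$$

**Lemma 3.** A fresh sample from any $x\in X$ ends in any given region with probability at most $\rho=h^{\Omega(1)}$.

*Proof.* Fix $u$ and let $s=\|f(x,u)\|$. Grönwall's inequality gives $\|\dot x(t)-f(x,u)\|\le(e^{Lh}-1)s\le s/2$ on $[0,h]$. Hence
$$\tfrac s2|t-t'|\le\|x(t)-x(t')\|\le2s|t-t'|.\tag{3}$$
The values of $\tau$ that end in one region therefore have measure at most $2\delta/(sh)$. Splitting at $s=\sqrt{\delta/h}$ gives $\rho=C(\delta/h)^{\kappa/2}+2\sqrt{\delta/h}$. ∎

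Let $v$ be live at the start of an iteration. A sample *hits* $v$ if its segment is valid, ends in the region of $v$, and arrives more cheaply than $v$. Call $v$ *exposed* if the expected number of hits in this iteration, given the past, exceeds $1/N$.

**Lemma 4.** Suppose that $v$ is exposed and that the ball of radius $\eta h$ about its state is valid. Except with negligible conditional probability, the iteration ends with at least $N^2$ live nodes in this ball, each of cost at most $\mathrm{cost}(v)+\eta h$.

*Proof.* Call a control *slow* at $x$ if $s=\|f(x,u)\|<N^5\delta/h$. By (3), a slow hit starts within $3N^5\delta$ of $v$, where there are $O(N^{5n})$ live nodes. The expected number of slow hits is thus $O(N^{5n}(N^5\delta/h)^\kappa)\le1/(2N)$. The other hits have expectation at least $1/(2N)$.

Put $\Delta=N^2\delta$. For $i=1,\dots,N^2$, let $S_i$ be the shell of states whose distance from $v$ lies in $[2i\Delta,(2i+1)\Delta]$. All the shells lie within $3N^4\delta$ of $v$.

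Fix a propagated node and a control that is not slow and hits $v$ for some duration $t_0$. By (3), the durations that hit have total length at most $2\delta/s$. One of $[0,t_0]$ and $[t_0,h]$ has length at least $h/2$. Along it, the distance from $v$ passes from at most $\delta$ to at least $N^5\delta/4-\delta$. The trajectory therefore crosses every shell, spending time at least $\Delta/(2s)$ in each.

A duration $t$ ending in a shell satisfies $|t-t_0|\le8N^4\delta/s\le8h/N$. Its endpoint thus costs at most $\mathrm{cost}(v)+\eta h$. Its segment is valid, because any part after $t_0$ stays within $\delta+8Lh/N\le\eta h$ of $v$.

Now integrate over controls and sum over nodes. The expected number of such endpoints in each shell is at least
$$\frac{\Delta}{4\delta}\cdot\frac1{2N}=\frac N8.$$
The samples are independent, so some shell is missed with probability at most $N^2e^{-N/8}$. No region meets two shells. The live nodes of the regions reached are therefore distinct, are no more expensive than these endpoints, and lie within $4N^4\delta\le\eta h$ of $v$. ∎

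A *target* is a set $G$ of state–cost pairs that is closed under lowering the cost and under moving the state within its region. Let $G^+$ consist of the pairs $(x',c')$ such that $\|x'-x\|\le\eta h$ and $c'\le c+\eta h$ for some $(x,c)\in G$. We say that $G$ *feeds* $G'$ *through* a class $P$ if, from every pair in $G^+$, every sample in $P$ gives a valid segment ending in $G'$.

Let $Z(G,k)$ count the nodes in $G$ created by iteration $k$, including those since dominated. The next lemma says that these counts grow almost as if there were no pruning.

**Lemma 5.** Fix $\varepsilon\in(0,1)$, a constant $C_0$, and a finite nonempty set $E$ of pairs $e=(P,j)$, with $P\in\mathcal P$ and $j\ge1$. For each $e$, let the target $G_e$ feed the target $G'$ through $P$, and let $N\le n_e\le C_0N$. Put $M=\lambda\sum_e\mu(P)n_e$. For $k\le b/h$, except with uniformly negligible probability,
$$Z(G_e,k-a_j)\ge n_e\ \text{ for all }e\quad\Longrightarrow\quad Z(G',k)\ge(1-\varepsilon)M.$$

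*Proof.* Reveal the samples of the first $k$ iterations one at a time. A sample *succeeds* if its segment is valid and ends in $G'$, in a region where no earlier success ended. After that iteration, the live node of the region belongs to $G'$. So $Z(G',k)$ is at least the number of successes.

Suppose the implication fails. Then there are fewer than $(1-\varepsilon)M=O(N)$ successes. By Lemma 3, and since $N\rho\to0$, each sample from a node $v$ has conditional success probability at least
$$(1-o(1))\sum\big\{\mu(P):\ v\in G_{(P,j)}^+\text{ for some }(P,j)\in E\big\},\tag{4}$$
where each class is counted once. By (2), it suffices to show that these probabilities sum to at least $(1-\varepsilon/2)M$, outside a negligible event.

*Case 1: $Z(G_e^+,k-1)\ge N^2$ for some $e$.* By (P1), all these nodes are propagated by iteration $k$. The sum is then $\Omega(N^2)$, which exceeds $M$.

*Case 2: otherwise.* The feeding condition makes the $\eta h$-ball about each node of $G_e$ valid. Apply Lemma 4 with a union bound over regions and iterations. Outside a negligible event, no node of any $G_e$ is exposed before iteration $k$.

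For each $e$, *tag* the first $\lceil n_e\rceil$ nodes created in $G_e$, breaking ties by a fixed order of regions. Consider hits on unexposed tagged nodes of age at most $\max_E a_j$. Their conditional probabilities sum to $O(N)\cdot N^{-1}=O(1)$. By (2), outside a negligible event there are fewer than $\varepsilon N/4$ such hits.

For $e=(P,j)$, the tagged nodes exist by iteration $k-a_j$. Hence at least $(1-\varepsilon/4)n_e$ of them survive through age $a_j-1$ and have their $j$-th propagation by iteration $k$. Each of the $\lambda$ samples of that propagation contributes the term $\mu(P)$ to (4). Different pairs $e$ use different samples or different classes, so no term is counted twice. The sum is therefore at least $(1-o(1))(1-\varepsilon/4)M$, as required. ∎

We can now prove the main result.

**Theorem 2 (Anytime curve).** Suppose Assumption 1 holds. Run Kino-PAX⁺ with fixed $\lambda\ge1$ and $I\ge0$, and with $\delta=h^\gamma$ for some $\gamma>1$. For every $b>0$ and $c>J_+(b)$, the probability that $Y_{\lfloor b/h\rfloor}>c$ is negligible. If in addition $I=0$ or $\gamma<1+1/n$, then at every regular $b$,
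$$Y_{\lfloor b/h\rfloor}\longrightarrow J(b)\qquad\text{in probability as }h\to0 .$$

*Proof.* The second claim follows from the first and Theorem 1. For the first, choose $r>0$ and a $(-r)$-feasible plan $(s_i,\nu_i)$ with budget at most $b-r$ and cost at most $c-r$. Since $W\ge1$, we have $\sum_i s_i\le b$. Fix $\eta$ small in terms of $r,b,L$.

*Step 1 (Blocks).* Let $p_i=(\nu_i(P))_P$. Then $D(p_i)\le D(\nu_i)$ by Jensen's inequality, and $\|F_{\mu_{p_i}}-F_{\nu_i}\|_\infty=O(\eta)$. Since $H$ is strictly increasing, there is a distribution $\pi_i$ with
$$\log\lambda+\mathrm{Ent}(\pi_i)>D(p_i),\qquad\sum_j\pi_{i,j}a_j<W(D(\nu_i))+\eta.\tag{5}$$
After truncation and a small perturbation, $p_i$ and $\pi_i$ are rational and finitely supported, and (5) and the bound on the fields still hold. Choose $\varepsilon>0$ so that (5) also holds with $(1-\varepsilon)\lambda$ in place of $\lambda$.

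For a vector $z$ of nonnegative integers indexed by pairs $e=(P,j)$, define
$$g(z)=\frac{(\sum_ez_e)!}{\prod_ez_e!}\prod_e\big((1-\varepsilon)\lambda\mu(P)\big)^{z_e}.$$
For $z\ne0$, Pascal's identity gives
$$g(z)=(1-\varepsilon)\lambda\sum_{e:\,z_e>0}\mu(P)\,g(z-\mathbf 1_e).\tag{6}$$
Let $z^i=q\,(p_i\otimes\pi_i)$, where $q$ is an integer that makes all these vectors integral. By Stirling's formula, as $q\to\infty$,
$$q^{-1}\log g(z^i)\to\log((1-\varepsilon)\lambda)+\mathrm{Ent}(\pi_i)-D(p_i)>0 .$$
Fix $q$, independent of $h$, with $g(z^i)\ge1$ for all $i$. Assign $\lfloor s_i/(qh)\rfloor$ consecutive blocks of $q$ segments to piece $i$, each with prescribed class frequencies $p_i$.

*Step 2 (Targets).* Let block $l$ belong to piece $i$, and let $0\le z\le z^i$. Consider the chains whose origin is within $Lh$ of $(x_{\rm init},0)$, whose first $l-1$ blocks have the prescribed frequencies, and whose final partial block contains $\sum_jz_{(P,j)}$ samples from each class $P$. Let $G(l,z)$ be the smallest target containing their endpoints. Then $G(l,z^i)=G(l+1,0)$.

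Each such chain can be completed to a full sequence of blocks. By Lemma 1 with $\sigma=qh$, and Grönwall's inequality, it stays within $O(\eta)+o(1)<r/2$ of the path of the original plan. Its segments are therefore valid.

For any pair $(x',c')\in G(l,z)^+$, some chain endpoint $(\hat x,\hat c)$ satisfies $\|x'-\hat x\|\le\delta+\eta h$ and $c'\le\hat c+\eta h$. That chain may continue from $(x',\hat c+\eta h)$, since the jump is at most $3\eta h$. It follows that $G(l,z-\mathbf 1_e)$ feeds $G(l,z)$ through $P$ whenever $z_e>0$.

*Step 3 (Induction).* Let $N_1$ be a constant integer multiple of $N$ such that $N_1g(z)\ge N$ for all $i$ and $z\le z^i$. Define deadlines by
$$k(1,0)=2N_1,\qquad k(l,z)=k(l,0)+\sum_ez_ea_j,\qquad k(l+1,0)=k(l,z^i).$$
By (5), the final deadline is at most $2N_1+(b-r+\eta b)/h\le b/h$. We claim that, outside a negligible event,
$$Z\big(G(l,z),k(l,z)\big)\ge N_1g(z)\qquad\text{for all }l,z .$$

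The root is propagated in every iteration, and its segments are valid and end in $G(1,0)$. By Lemma 3 and (2), they reach at least $N_1$ regions within $2N_1$ iterations. This is the base case. Within a block, the inductive step is Lemma 5 combined with (6). The passage to the next block uses $g(z^i)\ge1$. There are $O(1/h)$ steps, so the total failure probability is negligible.

The last target therefore contains a node by iteration $b/h$. By Step 2, this node lies in $X_{\rm goal}$ and costs at most $c$. ∎

**Corollary 1.** Assume all the hypotheses of Theorem 2.

1. Let $b_\pm=\inf\{b:J_\pm(b)<\infty\}$ be finite. For every $\varepsilon>0$, with probability tending to one, the first solution appears between iterations $(b_--\varepsilon)/h$ and $(b_++\varepsilon)/h$.
2. Let $I=0$ and let $b$ be regular. For $c<J(b)$, any $\lambda$-planner reaches cost $c$ within $b/h$ iterations with probability tending to zero. The same holds for the best of $e^{o(1/h)}$ independent runs of it.

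*Proof.* For the first claim, apply Theorems 1 and 2, noting that a finite $Y_{\lfloor b/h\rfloor}$ is at most $Lb$. For the second, apply Theorem 1 and a union bound. ∎

**Remark 2 (Parallel speedup).** For a plan, put $S=\sum_i s_i$ and $V=\sum_i s_ie^{D(\nu_i)-1}$. By (1), its budget lies between $\max\{S,V/\lambda\}$ and $(I+1)S+V/\lambda$. More threads per node thus give linear speedup, up to a constant factor, until $\lambda$ is of order $V/S$. Spending the same threads on independent trees leaves the limit curve unchanged.

## V. Convergence Rate

We now determine how fast the limit curve approaches the optimum. A random control is within $z$ of a desired one with probability about $z^m$, which suggests a rate that deteriorates with $m$. Random durations prevent this. A very short segment copies a good node into another region at little cost, and the copies multiply until one of them draws the rare control.

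Let $c(r)$ be the infimum cost of $r$-feasible trajectories with piecewise constant controls, and put $c^*=c(0)$.

**Assumption 2.** The set $U$ is convex with nonempty interior, and $\mu_U$ is uniform. Moreover, $c^*<\infty$ and $|c(r)-c^*|=O(|r|)$ as $r\to0$.

Monotone functions are differentiable almost everywhere. As in Remark 1, the last condition therefore holds for almost every margin at which the problem is feasible.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, and put $B=\lambda b$. There is a constant $C$, independent of $\lambda$ and $b$, such that the following hold for $B\ge C$.

1. If $b\ge C\log B$, then $J_+(b)\le c^*+C\log^2B/B$.
2. Suppose $m\ge3$, $f$ is affine in $u$, and $\ell(x,u)-\alpha\|u\|^2$ is convex in $u$ for some fixed $\alpha>0$. Then $J_-(b)\ge c^*+\log^2B/(CB)$.
3. In the setting of part 2, let $\tau$ instead be drawn, independently of $u$, from any law on $[\tau_0,1]$ with $\tau_0>0$. Then $J_-(b)\ge c^*+B^{-2/m}/C$, where $C$ may depend on $\tau_0$.

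*Proof.* *Part 1.* For small $z>0$, put $\Lambda=\log(1/z)$. For $\bar u\in U$, define
$$\nu_{\bar u}=(1-\Lambda^{-1})\,\mu(\cdot\mid\tau\le z)+\Lambda^{-1}\mu(\cdot\mid\|u-\bar u\|\le z).$$
Since $U$ is convex, the second conditioning event has probability $\Omega(z^m)$, uniformly in $\bar u$. Convexity of relative entropy gives
$$D(\nu_{\bar u})\le\Lambda+\Lambda^{-1}(m\Lambda+O(1))=\Lambda+O(1).$$
Also, $F_{\nu_{\bar u}}=F(\cdot,\bar u)/(2\Lambda)+O(z)$ uniformly.

Let $T=(c^*+1)/\ell_0$. In any piecewise constant control of duration at most $T$, replace each piece with value $\bar u$ and duration $t$ by the plan piece $(2\Lambda t,\nu_{\bar u})$. After rescaling time, the fields differ by $O(z\Lambda)$. By Grönwall's inequality, the state and cost change by at most $r=C_1z\Lambda$, where $C_1$ does not depend on the control.

Apply this to a $(-2r)$-feasible trajectory of cost $c^*+O(r)$. Such a trajectory exists by Assumption 2, and its duration is at most $T$ for small $r$. We obtain a $(-r)$-feasible plan of cost $c^*+O(r)$. By (1), its budget is at most
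$$2T\Lambda\big(I+1+O(1/(\lambda z))\big).$$
Take $z=C_2\log B/B$ with $C_2$ large. Then $\Lambda\le\log B$, and the budget is at most $b/2$ when $b\ge C\log B$. Finally, $r=O(\log^2B/B)$.

*Parts 2 and 3.* Take an $r$-feasible plan with budget at most $b+r$, where $0<r\le b$ is small. Define
$$t_i=\mathbb E_{\nu_i}\tau,\qquad\bar u_i=\mathbb E_{\nu_i}[\tau u]/t_i,\qquad d_i=\mathbb E_{\nu_i}\big[\tau\|u-\bar u_i\|^2\big],\qquad\mathcal E=\sum_is_id_i .$$
Since $f$ is affine in $u$, the plan follows the same state path as the trajectory that applies each $\bar u_i\in U$ for time $s_it_i$. By strong convexity, the plan costs at least $c(r)+\alpha\mathcal E$. The goal is at positive distance, so $\sum_i s_it_i\ge T_0$ for a constant $T_0>0$. By (1), $\sum_i s_ie^{D(\nu_i)-1}\le2B$.

For $\theta,\beta>0$, let
$$\Xi=\sup_{\bar u\in U}\mathbb E_\mu\exp\big(\tau(\theta-\beta\|u-\bar u\|^2)\big).$$
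The Gibbs inequality $\mathbb E_\nu\phi\le D(\nu)+\log\mathbb E_\mu e^\phi$, followed by $\log y\le y/e$, gives
$$\theta t_i-\beta d_i\le D(\nu_i)+\log\Xi\le\Xi\,e^{D(\nu_i)-1}.$$
Multiplying by $s_i$ and summing yields
$$\beta\mathcal E\ge\theta T_0-2B\,\Xi.\tag{7}$$

For part 2, take $\beta$ large and $\theta=\frac14\log\beta$. Split the expectation according to whether $\|u-\bar u\|^2\le2\theta/\beta$, and integrate over $\tau$ where this fails. We get
$$\Xi\le O\big(e^\theta(\theta/\beta)^{m/2}\big)+\frac2\beta\sup_{\bar u}\mathbb E_{\mu_U}\|u-\bar u\|^{-2}=O(1/\beta),$$
where both terms use $m\ge3$. Set $\beta=C_3B/\log B$, so that $\theta\ge\frac18\log B$ for large $B$. With $C_3$ large, (7) gives $\beta\mathcal E\ge\frac{T_0}{16}\log B$. Hence $\mathcal E=\Omega(\log^2B/B)$.

For part 3, take $\theta=1$. Since $\tau\ge\tau_0$, a Gaussian integral gives $\Xi=O(\beta^{-m/2})$. With $\beta=C_4B^{2/m}$ and $C_4$ large, (7) gives $\mathcal E\ge T_0/(2\beta)$.

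In both parts, letting $r\downarrow0$ completes the proof. ∎

**Remark 3.** The proofs of parts 2 and 3 include the case $I=0$. By Theorem 1, these lower bounds therefore apply to every $\lambda$-planner.

## VI. Conclusion

In the short-step limit, the anytime curve of Kino-PAX⁺ at regular budgets is the value of an optimal control problem with a relative-entropy budget. Without deactivation, keeping the cheapest node in each region does as well as any selection or pruning rule available to a $\lambda$-planner. The distribution of durations, by contrast, can change the exponent of convergence.

The limit $h\to0$ is taken first, and we do not bound how quickly it is approached. Finding the finite-$h$ correction, and the corresponding law for an adaptive branching factor with bounded memory, remain open.

## References

[1] N. Perrault, Q. H. Ho, and M. Lahijanian, "Kino-PAX⁺: Near-optimal massively parallel kinodynamic sampling-based motion planner," arXiv:2602.02846, 2026.

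[2] Y. Li, Z. Littlefield, and K. E. Bekris, "Asymptotically optimal sampling-based kinodynamic planning," *Int. J. Robot. Res.*, vol. 35, 2016.

[3] M. Moncton and E. Frew, "Achieving asymptotic near-optimality without δ-similarity," arXiv:2609.04464, 2026.

[4] K. Hauser and Y. Zhou, "Asymptotically optimal planning by feasible kinodynamic planning in a state-cost space," *IEEE Trans. Robot.*, vol. 32, 2016.

[5] M. Kleinbort, K. Solovey, Z. Littlefield, K. E. Bekris, and D. Halperin, "Probabilistic completeness of RRT for geometric and kinodynamic planning with forward propagation," *IEEE Robot. Autom. Lett.*, vol. 4, 2019.

[6] B. Paden and E. Frazzoli, "A generalized label correcting method for optimal kinodynamic motion planning," arXiv:1607.06966, 2016.

[7] K. Anand and L. Devroye, "Probabilistic analysis of RRT trees," arXiv:2005.01242, 2020.

[8] N. Perrault, Q. H. Ho, and M. Lahijanian, "Kino-PAX: Highly parallel kinodynamic sampling-based planner," *IEEE Robot. Autom. Lett.*, vol. 10, 2025.

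[9] S. A. Deshpande and J. P. How, "Dispersive forward tree search for optimal control: Coverage, complexity, and computation," arXiv:2608.26314, 2026.

[10] J. F. C. Kingman, "The first birth problem for an age-dependent branching process," *Ann. Probab.*, vol. 3, 1975.

[11] J. D. Biggins, "Chernoff's theorem in the branching random walk," *J. Appl. Probab.*, vol. 14, 1977.

[12] A. J. Viterbi and J. K. Omura, "Trellis encoding of memoryless discrete-time sources with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[13] P. Maillard, G. Raoul, and J. Tourniaire, "Spatial dynamics of a population in a heterogeneous environment," arXiv:2105.06985, 2021.

[14] J. Bérard and J.-B. Gouéré, "Brunet–Derrida behavior of branching-selection particle systems on the line," *Commun. Math. Phys.*, vol. 298, 2010.

[15] D. Aldous and U. Vazirani, "'Go with the winners' algorithms," in *Proc. FOCS*, 1994.

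[16] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
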